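\documentclass[journal,technote,twocolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fs}{\mathfrak s}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Structural accessibility and structural observability of networks with prescribed nonlinear dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear network is structurally controllable when the inputs reach every node and the graph has no dilations (Lin's condition). If nonlinear dynamics can be chosen freely, reaching every node is enough for accessibility. In applications, however, the model is prescribed and only its parameters are unknown. Here we study all analytic models whose nodes, of any dimension, broadcast a scalar signal. We prove that input connectivity characterizes structural accessibility on all graphs if and only if the model has no ``fixed mode,'' a linear equation hidden in the dynamics of a single node. For pairwise models with one coupling channel we obtain a dichotomy: either connectivity suffices, even with symmetric weights, or Lin's condition is necessary. For one-dimensional nodes and independent weights, Lin's condition is then also sufficient, so every such model obeys exactly one of the two classical criteria. When weak coupling is affine in the signal, we also characterize the models for which output connectivity suffices for structural observability. There the dichotomy fails, and so does duality.
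\end{abstract}

\begin{IEEEkeywords}
networks; nonlinear systems; accessibility; observability; fixed modes.
\end{IEEEkeywords}

\section{Introduction}

The wiring diagram of a neural circuit, a gene network or a power grid is often known much better than the strengths of its connections. Structural control theory asks what follows from the diagram alone. For linear dynamics the answer is Lin's theorem \cite{lin,dion}. The system is controllable for almost all weights exactly when the inputs reach every node and there is no \emph{dilation}, that is, no set of nodes with fewer in-neighbors than members. This result underlies the matching algorithms for driver nodes \cite{liu}, and it has guided ablation experiments in \emph{C. elegans} \cite{yan}.

Angulo, Aparicio and Moog \cite{aam} showed that dilations cease to matter once nonlinear dynamics are admitted. Their theorem lets the vector field be chosen freely to fit the graph. A practitioner has no such freedom, since the equations are those of Hodgkin--Huxley, Lotka--Volterra or an epidemic model. The discussion in \cite{aam} therefore asks for the graph conditions of prescribed classes of dynamics, such as those in \cite{barzel}, and expects them to lie between Lin's condition and connectivity.

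In this Note we address that question for all analytic models in which each node broadcasts one scalar signal. We identify the only obstruction to the connectivity criterion, which is a property of a single node that we call a fixed mode. For pairwise models with one coupling channel we then show that \emph{there is nothing in between}. If the model makes the smallest dilation harmless, it makes every dilation in every graph harmless, including undirected graphs. Otherwise every dilation destroys accessibility. For one-dimensional nodes this gives the exact graph condition of every such model. Observability behaves differently. Assuming that weak coupling is affine in the signal, we characterize the models that obey the connectivity criterion, and we exhibit infinitely many intermediate conditions.

The closest earlier results treat linear nodes or particular nonlinear classes. Commault and Kibangou \cite{ck} extended Lin's theorem to identical controllable and observable single-input single-output linear nodes. Cowan \emph{et al.} \cite{cowan} noted that independent self-dynamics remove dilations, and \cite{menara} treats symmetric linear networks. Nonlinear graph criteria exist for ecological dynamics \cite{aml}, balance equations \cite{kawano} and homogeneous polynomial systems \cite{pickard}. Joly \cite{joly} proved observability results when the whole vector field is generic. Our stars are finite ensembles in the sense of \cite{li,abs}, and the term ``fixed mode'' is borrowed from linear decentralized control \cite{wang}. The idea of detecting a dependence with several independent copies of one equation is familiar from the model theory of differential equations \cite{fjm}.

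Section II recalls the two classical criteria. Section III states the problem and our results, which are proved in Sections IV--VI. Section VII discusses consequences and limitations.

\section{Preliminaries}

A graph $\mathcal G$ has state nodes $\sf X$, input nodes $\sf U$ and output nodes $\sf Y$. Its edges go from $\sf X\cup U$ to $\sf X$ and from $\sf X$ to $\sf Y$. It is \emph{input-connected} if each state node can be reached from $\sf U$, and \emph{output-connected} if $\sf Y$ can be reached from each state node.

For $\sf S\subseteq X$, let $T({\sf S})\subseteq\sf X\cup U$ be the set of nodes with an edge into $\sf S$. \emph{Lin's condition} requires that $\mathcal G$ is input-connected and that $|T({\sf S})|\ge|{\sf S}|$ for all $\sf S$. By Hall's theorem, the inequalities hold iff $\sf X$ is covered by disjoint cycles and paths starting in $\sf U$.

A \emph{star} consists of one input node pointing to $k$ state nodes, its leaves. An \emph{in-star} consists of $k$ state nodes pointing to one output node. The \emph{path} of length $k$ is ${\sf u}\to{\sf x}_1\to\dots\to{\sf x}_k$.

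Consider an analytic system $\dot z=e(z,u)$ with $n$ states, where $z$ and $u$ range over connected open sets. In the Lie algebra generated by the vector fields $e(\cdot,u)$, let $\cL_0$ be the ideal generated by their differences. The system is \emph{accessible} if $\cL_0$ has rank $n$ at some point, and hence on an open dense set. This is the strong accessibility rank condition \cite{sj}, and it is equivalent to the absence of autonomous elements \cite{cmp}. It is invariant under invertible static state feedback. A system with output $y$ is \emph{observable} if $\partial(y,\dot y,\ddot y,\dots)/\partial z$ has rank $n$ for some state and input.

\begin{theorem}[\cite{lin,dion,aam}]\label{thm:old}\hfill
\begin{itemize}
\item[(i)] Almost all linear systems with graph $\mathcal G$ are controllable iff $\mathcal G$ satisfies Lin's condition. They are observable iff the reversed graph does, with $\sf Y$ in place of $\sf U$.
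\item[(ii)] Some meromorphic system with graph $\mathcal G$ is accessible (resp. observable) iff $\mathcal G$ is input-connected (resp. output-connected).
\end{itemize}
\end{theorem}

Neither statement decides the question for a given nonlinear model.

\begin{example}
Take the star with two leaves and nonzero weights $a_1,a_2$. The neural model $\dot x_i=-x_i+a_i\tanh u$ is never accessible, because $\xi=a_2x_1-a_1x_2$ satisfies $\dot\xi=-\xi$. The epidemic model $\dot x_i=-x_i+a_i(1-x_i)u$ is accessible. Indeed, its input vector field and the bracket of this field with the drift have determinant $\pm a_1a_2(x_1-x_2)$.
\end{example}

\section{Problem statement and Main results}

Each state node has a state $x_i\in\Omega\subseteq\R^d$ and a parameter $\theta_i\in\Theta\subseteq\R^p$, where $\Omega$ and $\Theta$ are open and connected. We allow $p=0$, which means identical nodes. The node broadcasts the \emph{signal} $s_i=h(x_i)$, where $h$ is a non-constant analytic function with values in an open interval $J$. An input node broadcasts its input $s_j=u_j\in J$.

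\begin{definition}
A \emph{model} consists of $h$ and analytic maps $F_0,F_1,\dots$ such that a node with in-neighbors $j_1,\dots,j_k$ obeys
\begin{equation}\label{eq:model}
\dot x_i=F_k(x_i,\theta_i;\,a_{ij_1},s_{j_1};\dots;a_{ij_k},s_{j_k})
\end{equation}
with real weights $a_{ij}$. We only require that an edge of zero weight has no effect: $F_k$ then equals $F_{k-1}$ with that edge omitted. The outputs are $y_l=\sum_j c_{lj}s_j$, with one weight for each edge into ${\sf y}_l$.
\end{definition}

We write $f(x,\theta)=F_0$ for the isolated node, and $F(x,s,\pi)=F_1(x,\theta;a,s)$ with $\pi=(a,\theta)$. The dependence of $f$ on $x$ belongs to the model and is not drawn as a loop. A loop is an edge with its own weight. A model is \emph{pairwise} if
\begin{equation}\label{eq:pair}
\dot x_i=f(x_i,\theta_i)+g(x_i)\sum_j a_{ij}\Gamma(x_i,s_j),
\end{equation}
where $g$ is a vector field, $\Gamma$ is scalar, and $g\,\partial_s\Gamma\not\equiv0$. Thus ``pairwise'' always includes having one coupling channel $g$. Lin's setting is $f=0$, $g=1$, $\Gamma=s$, $h=x$.

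\begin{definition}
Given a model, $\mathcal G$ is \emph{structurally accessible} (resp. \emph{structurally observable}) if the network is accessible (resp. observable) for some weights and node parameters.
\end{definition}

Both properties say that some analytic minor is not identically zero. So if one of them holds for one parameter value, it holds outside a closed set of measure zero, and in particular for almost all weights with prescribed signs. We use the word ``structurally'' in the same way for other analytic families of systems.

\begin{definition}\label{def:mode}
A number $\lambda\in\C$ is a \emph{fixed mode} if there is a finite-dimensional space $V$ of complex functions on $J$ with the following property. For each $\pi$ in some nonempty open set, there are $\phi_\pi\in V$ and a non-constant analytic function $\psi_\pi$, from some ball in $\Omega$ to $\C$, such that
\begin{equation}\label{eq:mode}
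\dot\psi_\pi=\lambda\psi_\pi+\phi_\pi(s)\quad\text{along}\quad\dot x=F(x,s,\pi).
\end{equation}
\end{definition}

In words, some function of the node state behaves as a linear filter whose pole does not move with the parameters. Our first result is that nothing else can go wrong.

\begin{theorem}\label{thm:acc}
For any model, the following are equivalent:
\begin{itemize}
\item[(a)] the structurally accessible graphs are exactly the input-connected ones;
\item[(b)] all stars are structurally accessible;
\item[(c)] the model has no fixed mode.
\end{itemize}
\end{theorem}

For pairwise models we can say much more. Call $\mathcal G$ \emph{undirected} if the edges between distinct state nodes come in opposite pairs. Its weights are \emph{symmetric} if $a_{ij}=a_{ji}$ on these pairs. The node has \emph{relative degree} $d$ if $L_gL_f^kh\equiv0$ for $k<d-1$ and $L_gL_f^{d-1}h\not\equiv0$. This always holds when $d=1$.

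\begin{theorem}\label{thm:dich}
Consider a pairwise model.
\begin{itemize}
\item[(i)] If it has no fixed mode, a graph is structurally accessible iff it is input-connected. The same holds for undirected graphs with symmetric weights.
\item[(ii)] If it has a fixed mode, Lin's condition is necessary for structural accessibility. With independent weights, it is sufficient on all graphs iff all paths are structurally accessible. This is the case when the node has relative degree $d$.
\end{itemize}
In particular, (i) applies iff the star with two leaves is structurally accessible.
\end{theorem}

\begin{corollary}\label{cor:scalar}
Consider a pairwise model with $d=1$ and independent weights. Suppose that
\begin{equation}\label{eq:scalar}
g(x)\Gamma(x,s)=m(x)\sigma(s),\qquad m\,\partial_xf-m'f=\lambda m
\end{equation}
for some functions $m,\sigma$ and a constant $\lambda$ independent of $\theta$. Then a graph is structurally accessible iff it satisfies Lin's condition. For every other such model, a graph is structurally accessible iff it is input-connected.
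\end{corollary}

In the local coordinate $z=\int\ud x/m$, the models \eqref{eq:scalar} are those of the form $\dot z_i=\lambda z_i+\mu(\theta_i)+\sum_ja_{ij}\sigma(s_j)$. No amount of nonlinearity in $\sigma$ helps them.

\begin{example}\label{ex:acc}\hfill
\begin{itemize}
\item[1.] For $\dot x_i=M_0(x_i)+\sum_ja_{ij}M_1(x_i)M_2(x_j)$, the test is whether $M_1\,(M_0/M_1)'$ is constant. So connectivity is exact for the epidemic model $M_0=-x$, $M_1=1-x$. Lin's condition is exact for gene regulation with $M_0=-x$, $M_1=1$ and any non-constant $M_2$.
\item[2.] For Hodgkin--Huxley neurons with gap junctions, $h$ is the voltage $v$, $g=\partial_v$ and $\Gamma=s-v$. Differentiating \eqref{eq:mode} in $s$ gives $\psi=\alpha v+\chi$, where $\chi$ depends only on the gating variables. The functions $1$, $v$ and the six classical rate functions are linearly independent, since three rates have distinct complex poles and the other three are distinct exponentials. Hence \eqref{eq:mode} forces $\chi$ to be constant. Then $\alpha=0$, because the ionic current depends on the gates. So there is no fixed mode, and one input makes any connected network accessible for almost all symmetric conductances.
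\item[3.] Lin's condition need not suffice when $d>1$. Take the SIR model $\dot S_i=-S_iv_i$, $\dot I_i=S_iv_i-I_i$, with $v_i=\sum_ja_{ij}s_j$ and $h=I$. The derivative of $\log S_i-\sum_{{\sf x}_j\in\sf X}a_{ij}(S_j+I_j)$ is $-\sum_{{\sf u}_k\in\sf U}a_{ik}u_k$. Accessibility therefore requires that the state nodes can be matched to distinct inputs. This also suffices, because one driven node is accessible.
\end{itemize}
\end{example}

For observability we assume that weak coupling is affine in the signal:
\begin{equation}\label{eq:H}
\partial_a\partial_sF\big|_{a=0}=b(x,\theta)\not\equiv0\quad\text{is independent of }s.
\end{equation}
This holds for \eqref{eq:pair} when $\Gamma$ is affine in $s$. The signal $h$ itself may be arbitrary.

\begin{definition}
A nonzero real polynomial $P$ is a \emph{blind filter} if, for every $\theta$, the isolated node $\dot x=f(x,\theta)$ is not observable from the output $P(L_f)h$.
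\end{definition}

\begin{theorem}\label{thm:obs}
For a model satisfying \eqref{eq:H}, the following are equivalent:
\begin{itemize}
\item[(a)] the structurally observable graphs are exactly the output-connected ones;
\item[(b)] all in-stars are structurally observable;
\item[(c)] the model has no blind filter.
\end{itemize}
\end{theorem}

\begin{example}\label{ex:obs}\hfill
\begin{itemize}
\item[1.] For $\dot x_i=-x_i+\sum_ja_{ij}\tanh x_j$, accessibility obeys Lin's condition. But $P(-x\partial_x)\tanh x$ is constant only for $P=0$, since $\tanh$ has infinitely many nonzero Taylor coefficients. So observability obeys connectivity, and duality fails. The same happens for the Lotka--Volterra model $\dot x_i=x_i(\theta_i+\sum_ja_{ij}x_j)$, where $P(L_f)h=P(\theta)x$.
\item[2.] For $\dot x_i=-x_i+\tanh(\sum_ja_{ij}x_j)$ the roles are reversed. Equation \eqref{eq:mode} forces $\phi_\pi$ to be a nonzero multiple of $\tanh(as)$ plus a constant, and these functions span an infinite-dimensional space. So there is no fixed mode, whereas $P(X)=X+1$ is a blind filter.
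\item[3.] Let $\dot x_i=-x_i+\sum_ja_{ij}s_j$ with $h=x+x^2+\dots+x^c$ and $c\ge2$. By a Vandermonde determinant, the in-star with $k$ leaves is structurally observable iff $k\le c$. Linearizing at the origin shows that the observability condition of Theorem~\ref{thm:old}(i) is sufficient. Each $c$ therefore gives a different condition strictly between the two classical ones.
\end{itemize}
\end{example}

\subsection{Minimal sets of driver and sensor nodes}

The theorems determine which selection rule applies to a given model. Without fixed modes, it is necessary and sufficient to drive one node in each strongly connected component that has no incoming edges, and all these nodes can share one input. For the models \eqref{eq:scalar}, the driver sets are exactly those of the linear theory. The least number of inputs is then $\max\{1,|{\sf X}|-\nu\}$, where $\nu$ is the size of a maximum matching \cite{liu}. Under \eqref{eq:H} and without blind filters, one sensor in each strongly connected component with no edges to other components is necessary and sufficient.

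\section{Proof of the Structural Accessibility Theorem}

We first show that stars control all cascades. We then show that the failure of a star produces a fixed mode.

For a system $\dot z=e(z,u)$, let $\mathcal K$ be the field of quotients of analytic functions of $z$ and finitely many of $u,\dot u,\dots$. The time derivative $D$ acts on the $\mathcal K$-space of one-forms. A one-form is \emph{autonomous} if its derivatives span a finite-dimensional space. A function $s$ is \emph{free} if $\ud s,\ud\dot s,\dots$ are linearly independent. The following facts are standard \cite{cmp,fliess}, and we recall their proof.

\begin{lemma}\label{lem:basic}\hfill
\begin{itemize}
\item[(i)] The autonomous one-forms are the forms $p\,\ud z$ that annihilate $\cL_0$.
\item[(ii)] In an accessible system, every input and every non-constant analytic function of $z$ is free.
\item[(iii)] If a non-constant analytic function $\xi(z)$ on a ball satisfies $\dot\xi=\lambda\xi+\mu$ with $\lambda,\mu\in\C$, the system is not accessible.
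\end{itemize}
\end{lemma}

\begin{proof}
(i) A form involving some $\ud u^{(k)}$ has derivatives of ever higher order in $u$. So the autonomous forms constitute the largest $D$-invariant subspace $\mathcal T$ of the span of $\ud z$. Let $\omega_1,\dots,\omega_r$ be its reduced echelon basis, and suppose that $u^{(k)}$ is the highest derivative in the coefficients. Differentiating the relation $D\omega_i\in\mathcal T$ with respect to $u_l^{(k+1)}$ gives $\partial\omega_i/\partial u_l^{(k)}\in\mathcal T$. This form has zero pivot entries, so it vanishes. Hence the $\omega_i$ depend only on $z$, and
$$D\omega_i=L_{e(\cdot,u)}\omega_i+\langle\omega_i,\partial_ue\rangle\,\ud u .$$
So $\mathcal T$ is spanned by the largest codistribution that is invariant under all $e(\cdot,u)$ and annihilates their differences. This is the annihilator of $\cL_0$.

(ii) A linear relation among the $\ud s^{(k)}$ would make $\ud s\ne0$ autonomous.

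(iii) All $e(\cdot,u)$ act in the same way on the invariant space spanned by $1$ and $\xi$. So $\cL_0$ annihilates $\xi$.
\end{proof}

We will need to treat whole subnetworks as single nodes. A \emph{cell} is any analytic family $\dot x=F(x,s,\pi)$, with $x$ in a connected open set of some dimension $d$, scalar input $s\in J$ and $\pi=(a,\theta)$, such that $F$ does not depend on $s$ when $a=0$. Its stars consist of copies with independent parameters and a common input. Its fixed modes are given by Definition~\ref{def:mode}.

\begin{lemma}\label{lem:cascade}
Let $\dot z=e(z,u)$ be accessible, with $n\ge0$ states. Let $s$ be one of its inputs or a non-constant analytic function of $z$, with values in $J$. If all stars of a cell are structurally accessible, then the cascade
$$\dot z=e(z,u),\qquad\dot x=F(x,s,\pi)$$
is accessible for almost all $\pi$.
\end{lemma}

\begin{proof}
Choose $\pi_0,\dots,\pi_n$ for which the star is accessible, and write it as $\dot x=E(x,s)$ with $x=(x_0,\dots,x_n)$. Define
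$$X_0=\partial_sE,\qquad X_{m+1}=(\partial_xE)X_m-DX_m .$$
These are analytic functions of $x,s,\dot s,\dots$. For a row vector $p$, put $p'=Dp+p\,\partial_xE$. Then
\begin{align*}
D(p\,\ud x)&=p'\,\ud x+\langle p,X_0\rangle\,\ud s,\\
\langle p',X_m\rangle&=D\langle p,X_m\rangle+\langle p,X_{m+1}\rangle .
\end{align*}
If all $\langle p,X_m\rangle$ vanish, the derivatives of $p\,\ud x$ stay in the span of $\ud x$. Otherwise, let $m$ be the first index with $\beta=\langle p,X_m\rangle\ne0$. Then $D^{m+1+k}(p\,\ud x)$ equals $\beta\,\ud s^{(k)}$ modulo $\ud x,\ud s,\dots,\ud s^{(k-1)}$. Thus, whenever the star is driven by a free signal, $p\,\ud x$ is autonomous iff $p$ annihilates all $X_m$.

Applied to the star itself, this shows that some maximal minor of $(X_0,X_1,\dots)$ is not identically zero. The minor remains nonzero when $s$ comes from the system $z$. Indeed, $s$ is free by Lemma~\ref{lem:basic}(ii), so the values of $(s,\dots,s^{(k)})$ cover an open set. Hence, when the whole star is attached to $z$, no nonzero form $p\,\ud x$ is autonomous.

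Now suppose that none of the $n+1$ cascades $(z,x_i)$ is accessible. Each has a nonzero autonomous form $q_i\,\ud z+p_i\,\ud x_i$. Here $p_i\ne0$, because $\cL_0$ of the cascade projects onto $\cL_0$ of the accessible system $z$. These forms remain autonomous when the whole star is attached. The $n+1$ vectors $q_i\in\mathcal K^n$ are dependent, so some combination of the forms is a nonzero autonomous form $p\,\ud x$. This is a contradiction. So one cascade is accessible, and therefore almost all are.
\end{proof}

The next lemma will serve for both accessibility and observability. Let $\mathcal V$ be a real vector space. Let $R$ be a linear map from $\mathcal V$ to the analytic $\R^d$-valued functions on a connected open set, and let $\mathcal K_0$ be the field of quotients of analytic functions on that set.

A subspace $I\subseteq\mathcal V$ is \emph{thin} if it has finite codimension and $R(I)$ has rank less than $d$ at every point. Equivalently, $I$ has finite codimension and $R(I)$ does not span $\mathcal K_0^d$. A linear map $A:\mathcal V\to\mathcal V$ is \emph{differential} if $R(Av)=\nabla R(v)$, where $\nabla$ is the sum of a derivation of $\mathcal K_0$ and a matrix over $\mathcal K_0$.

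\begin{lemma}\label{lem:thin}
If there is a thin subspace, there is one that is invariant under all differential maps.
\end{lemma}

\begin{proof}
Choose a thin $I$ for which the $\mathcal K_0$-span $\Delta$ of $R(I)$ has the least dimension, and enlarge $I$ to $R^{-1}(\Delta)$. Let $A$ be differential. Then $I'=I\cap A^{-1}(I)$ is thin, so $R(I')$ also spans $\Delta$. Since $\nabla R(I')\subseteq R(I)\subseteq\Delta$, the Leibniz rule gives $\nabla\Delta\subseteq\Delta$. Hence $AI\subseteq I$.
\end{proof}

\begin{proposition}\label{prop:star}
All stars of a cell are structurally accessible iff the cell has no fixed mode.
\end{proposition}

\begin{proof}
Suppose that $\lambda$ is a fixed mode, and take $\dim V+1$ leaves with parameters in the open set of Definition~\ref{def:mode}. There is a nontrivial relation $\sum c_i\phi_{\pi_i}=0$. Then $\xi=\sum c_i\psi_{\pi_i}(x_i)$ satisfies $\dot\xi=\lambda\xi$. So this star is inaccessible on an open set of parameters, and hence for all parameters.

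Conversely, suppose that some star is never accessible. Let $\mathfrak f$ be the free real Lie algebra on symbols $e_s$, $s\in J$. Let $\fn$ be the ideal generated by their differences, and put $\fn_1=\fn$ and $\fn_{m+1}=[\fn,\fn_m]$. Substituting $F(\cdot,s,\pi)$ for $e_s$ turns each $\xi\in\mathfrak f$ into a vector field $R(\xi)$, analytic in $(x,\pi)$. We take $\mathcal V=\fn$.

\emph{Step 1: there is a thin ideal $I$ of $\mathfrak f$.} A star is accessible iff, at some point, the map $\xi\mapsto(R(\xi)(x_i,\pi_i))_i$ sends $\fn$ onto the whole tangent space. Suppose that this holds for $k\ge0$ leaves but never for $k+1$. The kernel of the map for $k$ leaves is then thin, since otherwise we could add a leaf. Each $\operatorname{ad}e_s$ is differential, so Lemma~\ref{lem:thin} gives a thin ideal $I$.

\emph{Step 2: $I+\fn_m$ is thin for some $m$.} Choose an analytic covector $p(x,\pi)\not\equiv0$ that annihilates $R(I)$. The functions $\langle p,R(\xi)\rangle$, $\xi\in\fn$, form a finite-dimensional space. The subspaces of functions divisible by $a^m$ decrease with $m$ and have zero intersection, so one of them is zero. Since $F$ is independent of $s$ at $a=0$, the fields in $R(\fn)$ are divisible by $a$, and those in $R(\fn_m)$ by $a^m$. Hence $p$ annihilates $R(\fn_m)$ for large $m$.

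For any ideal $K\subseteq\fn$ of $\mathfrak f$, consider a point $(x,\pi)$ where $R(K)$ has maximal rank. Near $x$, and for this $\pi$, the fields $R(K)$ define a foliation. The algebra $\mathfrak f$ acts on its local leaf space, and $K$ acts trivially. Let $\fs_K(x,\pi)\subseteq\fn$ be the isotropy subalgebra of the leaf through $x$. It consists of the $\xi$ with $R(\xi)(x,\pi)\in R(K)(x,\pi)$.

\emph{Step 3: $I+\fn_2$ is thin.} Otherwise, choose a point where $R(I+\fn_2)$ has rank $d$ and $R(I+\fn_m)$ has maximal rank. Let $\fs=\fs_{I+\fn_m}$ at this point. By Step 2 it is a proper subalgebra of $\fn$, and it contains $I+\fn_m$. The choice of the point gives $\fn=\fs+\fn_2$. Expanding $k$-fold brackets, we get $\fn_k\subseteq\fs+\fn_{k+1}$ for all $k$. Hence $\fn=\fs+\fn_m=\fs$, a contradiction.

\emph{Step 4: construction of the mode.} Suppose first that $\fn$ is thin, and take $K=\fn$. All $e_s$ act on the leaf space by the same vector field. Near a suitable point this field is zero or can be rectified, which gives $\dot\psi=0$ or $\dot\psi=1$. This works for an open set of $\pi$, so $0$ is a fixed mode.

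Otherwise, take $K=I+\fn_2$. Let $O$ be the open dense set where $R(\fn)$ has rank $d$ and $R(K)$ has maximal rank. At a point of $O$, the leaf space has positive dimension, and $\fn$ acts on it transitively by commuting fields. In suitable coordinates $w$, every $\xi\in\fn$ therefore acts by a constant field $\nu(\xi)$.

Fix $s_0\in J$. The field of $e_{s_0}$ has constant brackets with all constant fields, so it has the form $Aw+w_0$. Therefore
$$\dot w=Aw+w_0+\nu(e_s-e_{s_0}).$$
The matrix $A$ is similar to the map induced by $-\operatorname{ad}e_{s_0}$ on $\fn/\fs_K(x,\pi)$. Its eigenvalues depend continuously on $(x,\pi)\in O$. They also lie in the spectrum of $-\operatorname{ad}e_{s_0}$ on the fixed finite-dimensional space $\fn/K$. So they are locally constant, and one eigenvalue $\lambda$ occurs for an open set of $\pi$.

If $\eta A=\lambda\eta$ with $\eta\ne0$, then $\psi=\eta w$ satisfies \eqref{eq:mode}. We can take for $V$ the span of $1$ and the functions $s\mapsto\ell(e_s-e_{s_0})$, where $\ell:\fn/K\to\C$ is linear.
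\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Clearly (a) implies (b), and Proposition~\ref{prop:star} shows that (b) and (c) are equivalent. Assume (b). If a node cannot be reached from $\sf U$, its coordinates are autonomous. If $\mathcal G$ is input-connected, choose a spanning forest rooted in $\sf U$ and give zero weight to all other edges. Add the state nodes one at a time, each after its parent. By Lemma~\ref{lem:cascade}, the parameters can be chosen so that accessibility is preserved at every step.
\end{proof}

\section{Proof of the Dichotomy Theorem}

In this section the model is pairwise. We start with a normal form.

Consider a cell whose input enters only through the term $a\,g(x)\Gamma(x,s)$ of one node, and suppose that \eqref{eq:mode} holds with non-constant $\phi$. Differentiating in $s$ gives $\phi'(s)=a\,(L_g\psi)\,\partial_s\Gamma(x,s)$. So $\partial_s\Gamma$ is a function of $x$ times a function of $s$ for $x$ in a ball, and by analyticity for all $x$. That is,
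\begin{equation}\label{eq:rankone}
\Gamma(x,s)=\gamma(x)\sigma(s)+\gamma_0(x)
\end{equation}
with real analytic factors and non-constant $\sigma$.

When \eqref{eq:rankone} holds, we may shrink $\Omega$ so that $\gamma\ne0$, and absorb $\gamma$ into $g$. We may also replace $h$ by $\sigma\circ h$, and each $\sigma(u_j)$ by an arbitrary real input. The last change preserves the affine span of the vector fields of any network. None of these changes affects accessibility, so by Proposition~\ref{prop:star} none affects the existence of fixed modes. The result is the \emph{normal form}
\begin{equation}\label{eq:normal}
\Gamma(x,s)=s+\kappa(x),\qquad J=\R,
\end{equation}
in which every $\phi_\pi$ in \eqref{eq:mode} is affine.

\subsection{Models with a fixed mode}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(ii)]
\emph{Necessity.} Either all $\phi_\pi$ are constant or we can pass to \eqref{eq:normal}. In both cases the $\phi_\pi$ are affine. Let $\mathcal G$ be input-connected, and let $|T({\sf S})|<|{\sf S}|$. Put $a_i=\sum_ja_{ij}$. On a nonempty open set of network parameters, each $\pi_i=(a_i,\theta_i)$ lies in the open set of Definition~\ref{def:mode} and has $a_i\ne0$. The right-hand side of \eqref{eq:pair} equals $\sum_j(a_{ij}/a_i)F(x_i,s_j,\pi_i)$, so
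$$\dot\psi_{\pi_i}=\lambda\psi_{\pi_i}+\sum_j\frac{a_{ij}}{a_i}\,\phi_{\pi_i}(s_j).$$
For nodes in $\sf S$, the last sums are affine functions of the $|T({\sf S})|$ signals entering $\sf S$. So a nontrivial combination $\xi$ of the $\psi_{\pi_i}(x_i)$ satisfies $\dot\xi=\lambda\xi+\mu$. The network is inaccessible on an open set of parameters, and hence for all parameters.

\emph{Sufficiency.} Paths satisfy Lin's condition, so it cannot be sufficient unless they are structurally accessible. Assume that they are. Then a single driven node is structurally accessible, so some $\phi_\pi$ is non-constant and we can use \eqref{eq:normal}.

Let $\Sigma_\rho$ be the path of length $k$, with parameters $\rho$, input $v$ and last signal $y$. Close it by setting
$$v=\tau s+(1-\tau)y .$$
This is a cycle of length $k$ with one external edge. If $a_1$ is the first weight of the path, the external edge has weight $\tau a_1$ and the closing edge has weight $(1-\tau)a_1$. It is also a cell with parameter $(\tau,\rho)$, and we claim that it has no fixed mode.

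Suppose that $\lambda$ is one. Shrink its open set to a product on which $\tau\ne0$ and $\Sigma_\rho$ is accessible. For fixed $\rho$, equation \eqref{eq:mode} reads, along $\Sigma_\rho$,
$$\dot\psi_\tau=\lambda\psi_\tau+\alpha_\tau\big(\tau^{-1}v+(1-\tau^{-1})y\big)+\text{const},$$
and $\alpha_\tau\ne0$ by Lemma~\ref{lem:basic}(iii). There are uncountably many $\tau$, so two of the functions $\psi_\tau$ have overlapping domains. Their linear combinations give functions $\psi^\pm_\rho$ such that, up to additive constants,
$$\dot\psi^+_\rho=\lambda\psi^+_\rho+v,\qquad\dot\psi^-_\rho=\lambda\psi^-_\rho+y .$$
Now feed the signal $y$ of $\Sigma_\rho$ into $\Sigma_{\rho'}$. The non-constant function $\xi=\psi^-_\rho-\psi^+_{\rho'}$ satisfies $\dot\xi=\lambda\xi+\mu$. So the path of length $2k$ is inaccessible for an open set of $(\rho,\rho')$. This contradiction proves the claim.

Let $\mathcal G$ satisfy Lin's condition, and cover $\sf X$ by disjoint cycles and paths starting in $\sf U$. The paths have distinct inputs, so together they are structurally accessible. By input connectivity, the cycles can be ordered so that each receives an edge from an input, a path or an earlier cycle. Attach them in this order using Proposition~\ref{prop:star} and Lemma~\ref{lem:cascade}. Give zero weight to the remaining edges.

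\emph{Relative degree $d$.} In the path of length $k$, the derivatives $y,\dots,y^{(kd-1)}$ of the last signal do not depend on the input. The derivative of $y^{(kd)}$ with respect to the input is
$$\prod_ia_i\,(L_gL_f^{d-1}h)(x_i)\,\partial_s\Gamma(x_i,s_{i-1})\not\equiv0 .$$
So, for generic parameters, $\ud y$ is not autonomous and $y$ is free. Then $\ud y,\dots,\ud y^{(kd-1)}$ span the state differentials, and no nonzero combination of them is autonomous.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
By Theorems~\ref{thm:acc} and \ref{thm:dich}(ii), it suffices to show that \eqref{eq:scalar} is equivalent to having a fixed mode. If \eqref{eq:scalar} holds, take $\psi=\int\ud x/m$.

Conversely, a scalar node with $a\ne0$ is accessible, so $\phi_\pi$ is non-constant and \eqref{eq:rankone} holds. With $m=g\gamma$ and $g_0=g\gamma_0$, equation \eqref{eq:mode} forces $\psi'$ to be a nonzero multiple of $1/m$. Differentiating \eqref{eq:mode} in $x$ then gives
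$$m\,\partial_x(f+ag_0)-m'(f+ag_0)=\lambda m .$$
By analyticity this holds for all $x$, $a$ and $\theta$. The coefficient of $a$ shows that $g_0/m$ is constant, and we absorb this constant into $\sigma$.
\end{proof}

\subsection{Symmetric weights}

An undirected tree is not a cascade, because every child acts back on its parent. We will cancel this action by feedback and show that it cannot create a fixed mode.

Fix $\lambda\in\C$. Let $\K=\R$ if $\lambda$ is real, and $\K=\C$ otherwise. For a system $\Sigma$ and a $\K$-valued analytic function $r(z,u)$, write $r\sim0$ on $\Sigma$ if $\dot\psi-\lambda\psi-r$ is constant for some $\K$-valued analytic $\psi(z)$ on some ball. Write $r\sim r'$ if $r-r'\sim0$. Let $\Sigma[r_1,\dots,r_m]$ be $\Sigma$ followed by the filters $\dot w_l=\lambda w_l+r_l$, with $w_l\in\K$.

\begin{lemma}\label{lem:filter}
Let $\Sigma$ be accessible. Then $\Sigma[r_1,\dots,r_m]$ is inaccessible iff $\sum c_lr_l\sim0$ for some nonzero $c\in\K^m$. Moreover, if $r\sim0$, then $\psi$ exists near every point of an open dense set. In particular, the functions with $r\sim0$ form a $\K$-vector space.
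\end{lemma}

\begin{proof}
If $c\cdot r\sim0$, apply Lemma~\ref{lem:basic}(iii) to $c\cdot w-\psi$.

Conversely, the fields in $\cL_0$ of the extended system do not depend on $w$, and they project onto $\cL_0$ of $\Sigma$. Work near any point where both have maximal rank. Let $W(z)\subsetneq\K^m$ be the set of vectors in the extended distribution that have zero $z$-component. The bracket of a section of $W$ with a field of $\cL_0$ is its derivative in the corresponding $z$-direction. All directions occur, so $W$ is constant. Brackets with the dynamics give $\lambda W\subseteq W$, so $W$ is a $\K$-subspace.

Choose $c\ne0$ annihilating $W$. By the Frobenius theorem, $\cL_0$ annihilates a function $\xi=c\cdot w-\psi(z)$. Then $\dot\xi$ is independent of $u$ and is annihilated by $\cL_0$ as well. The function $\dot\xi-\lambda\xi=c\cdot r-\dot\psi+\lambda\psi$ depends only on $z$, so it is constant. The case $m=1$ gives the second statement.
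\end{proof}

\begin{lemma}\label{lem:alt}
Let $\cC$ be a cell without fixed modes that is affine in its input $s$, and let $r$ be a real analytic function of its state. Then $\cC[s]$ is structurally accessible, and one of the following holds:
\begin{itemize}
\item[(A)] the cell $\cC[r]$ has no fixed mode;
\item[(B)] whenever $\cC[s]$ is accessible, there is a unique $t\in\K$ with $r\sim ts$ on $\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\cC[s]$ were never accessible, Lemma~\ref{lem:filter} would make $\lambda$ a fixed mode of $\cC$. If $\cC[r,s]$ is never accessible, the same lemma gives (B).

Otherwise, suppose that $\cC[r]$ has a fixed mode $\lambda'$. Shrink its open set so that $\cC[r,s]$ is accessible. Write \eqref{eq:mode} as $\dot\psi=\lambda'\psi+\alpha s+\text{const}$. Then $\xi=\partial_w\psi$ satisfies $\dot\xi=(\lambda'-\lambda)\xi$, so it is constant by Lemma~\ref{lem:basic}(iii). When $\K=\C$, the same holds for $\partial_{\bar w}\psi$ with $\bar\lambda$ in place of $\lambda$.

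If one of these constants is nonzero, then, after conjugating and rescaling, $\lambda'=\lambda$ and $\psi=w+\chi(x)$. This gives $r\sim ts$ for some $t$, taking real parts if $\K=\R$, which contradicts the accessibility of $\cC[r,s]$. So $\psi$ does not depend on $w$, and $\lambda'$ is a fixed mode of $\cC$. This contradiction proves (A).
\end{proof}

A rooted undirected tree with symmetric weights defines a cell. Its root receives the input $s$ through an edge of weight $a$.

\begin{proposition}\label{prop:tree}
If the model has no fixed mode, neither does the cell of any rooted undirected tree.
\end{proposition}

\begin{proof}
We use induction on the tree, the case of one node being the hypothesis. Let the root have state $x$ and signal $y=h(x)$. Its children $c$ have signals $s_c$ and edge weights $a_c$. By induction, their subtrees define cells $\cC_c$ without fixed modes.

Let $\Sigma_0$ be the system $\dot x=f(x,\theta)+g(x)v$ with a free input $v$. Let $\Sigma$ be $\Sigma_0$ followed by the cells $\cC_c$, all driven by $y$. The system $\Sigma_0$ is feedback equivalent to one driven node, so it is structurally accessible. By Lemma~\ref{lem:cascade}, so is $\Sigma$. The cell $\cC$ of the whole tree arises from $\Sigma$ by the feedback
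$$v=a\Gamma(x,s)+\sum_ca_c\Gamma(x,s_c),$$
which is invertible near generic points when $a\ne0$. So $\cC$ is structurally accessible.

Suppose that $\cC$ has a fixed mode. Then $\phi_\pi$ is non-constant for generic $\pi$, so we can pass to \eqref{eq:normal}. Let $\lambda$ be a fixed mode in this form. Then $s\sim0$ on $\cC$, which means
\begin{equation}\label{eq:rel}
v-\Big(a+\sum_ca_c\Big)\kappa(x)-\sum_ca_cs_c\sim0\quad\text{on }\Sigma
\end{equation}
for all parameters in an open box. We shrink this box as needed, so that the weights are nonzero and the finitely many structurally accessible systems used below are accessible on it.

Apply Lemma~\ref{lem:alt} to each $\cC_c$ with $r=s_c$. Let $\sf A$ be the set of children satisfying (A). For the others, $s_c\sim t_cy$, where $t_c$ depends only on the parameters of $\cC_c$. Choose a maximal subfamily $B$ of $\{v,y,\kappa\}$ such that $\Sigma_0[B]$ is structurally accessible. By Lemma~\ref{lem:filter}, $B$ is a basis of the span of $v,y,\kappa$ modulo $\sim$ on $\Sigma_0$.

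Using Lemma~\ref{lem:cascade}, attach to $\Sigma_0[B]$ the cells $\cC_c[s_c]$ for $c\in\sf A$ and $\cC_c$ for $c\notin\sf A$. The result is structurally accessible. Hence the elements of $B$ and the $s_c$ with $c\in\sf A$ are independent modulo $\sim$ on $\Sigma$. So \eqref{eq:rel} forces ${\sf A}=\emptyset$ and
\begin{equation}\label{eq:rel0}
v-\Big(a+\sum_ca_c\Big)\kappa-\Big(\sum_ca_ct_c\Big)y\sim0\quad\text{on }\Sigma_0 .
\end{equation}
Two values of $a$ give $\kappa\sim0$ on $\Sigma_0$ for an open set of $\theta$. Then $\Sigma_0[\kappa]$ is never accessible, so $\kappa\sim0$ for every $\theta$ at which $\Sigma_0$ is accessible. This applies to the children too.

Next we find how $t_c$ depends on $a_c$. Like $\cC$, the cell $\cC_c$ arises from a system $\Sigma_c$ by a feedback
$$v_c=a_c\big(y+\kappa(x_c)\big)+r_c,$$
where $r_c$ collects the terms coming from the children of $c$. Neither $\Sigma_c$ nor $r_c$ involves $a_c$. On $\Sigma_c$ we have $v_c-r_c\sim a_cy\not\sim0$, and
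$$s_c\sim(t_c/a_c)(v_c-r_c).$$
So $\tau_c=t_c/a_c$ does not depend on $a_c$, and \eqref{eq:rel0} becomes
$$v\sim\Big(\sum_ca_c^2\tau_c\Big)y\quad\text{on }\Sigma_0 .$$
If all $\tau_c$ vanish, then $v\sim0$. Otherwise the coefficient takes two values as the $a_c$ vary, so $y\sim0$ and again $v\sim0$.

For a single node driven by $s$ we therefore have $as=v-a\kappa\sim0$ on an open set of $(a,\theta)$. So $\lambda$ is a fixed mode of the model, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(i)]
The directed case is contained in Theorem~\ref{thm:acc}, as is the necessity of input connectivity. An input-connected undirected graph is spanned by disjoint rooted trees, each receiving an edge from an input at its root. By Propositions~\ref{prop:tree} and \ref{prop:star} and Lemma~\ref{lem:cascade}, these trees can be attached to the inputs one at a time. Give zero weight to the remaining edges.

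The last statement of the theorem follows because the star with two leaves is input-connected and has a dilation.
\end{proof}

\section{Proof of the Structural Observability Theorem}

Observability at a state means that no nonzero initial variation produces an identically zero variation of the outputs. For an isolated node, an initial variation $\xi$ produces a variation $w(t)$ of its signal that satisfies
\begin{equation}\label{eq:var}
\big(P(\ud/\ud t)\,w\big)(0)=\langle R(P),\xi\rangle,\quad R(P):=\ud_x\big(P(L_f)h\big),
\end{equation}
for every polynomial $P$.

\begin{lemma}\label{lem:avoid}
Suppose that there is no blind filter, and let $Z$ be a finite-dimensional space of analytic germs at $t=0$. For all $(x,\theta)$ in an open dense set, no nonzero initial variation of the isolated node produces a signal variation in $Z$.
\end{lemma}

\begin{proof}
Take $\mathcal V=\R[X]$ with the map $R$ of \eqref{eq:var}. Multiplication by $X$ is differential, with $\nabla=L_f$. If there were a thin subspace, Lemma~\ref{lem:thin} would give a thin ideal, and its generator would be a blind filter. So there is none.

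The subspace $I$ of all $P$ such that $(P(\ud/\ud t)w)(0)=0$ for every $w\in Z$ has finite codimension. Hence $R(I)$ has rank $d$ on an open dense set. There, $w\in Z$ forces $\xi=0$ by \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Clearly (a) implies (b).

Suppose that $P$ is a blind filter of degree $c$. Every isolated node then has a nonzero variation whose signal solves $P(\ud/\ud t)w=0$. The solutions form a space of dimension $c$. So in the in-star with $c+1$ leaves, a nontrivial combination of these variations cancels at the output. Hence (b) implies (c).

Assume (c). A node with no path to $\sf Y$ appears in no derivative of the outputs, so output connectivity is necessary. Now let $\mathcal G$ be output-connected. Choose a spanning forest in which every state node has one outgoing edge and a path to $\sf Y$. Give weight $1$ to its output edges, weight $\varepsilon$ to its other edges, and zero weight to the rest of $\mathcal G$.

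Let $k_i$ be the number of edges of weight $\varepsilon$ between ${\sf x}_i$ and its output, and rescale the variations by $\xi_i=\varepsilon^{k_i}\delta x_i$. The derivative of \eqref{eq:model} with respect to a signal is divisible by the corresponding weight. So the rescaled variational system is analytic in $\varepsilon$. By \eqref{eq:H}, at $\varepsilon=0$ it reads
\begin{equation}\label{eq:ltv}
\begin{aligned}
\dot\xi_i&=\partial_xf(x_i,\theta_i)\,\xi_i+b(x_i,\theta_i)\sum_{j\to i}w_j,\\
w_i&=\ud h(x_i)\,\xi_i,\qquad\delta y_l=\sum_{j\to l}w_j ,
\end{aligned}
\end{equation}
where each $x_i(t)$ is a trajectory of the isolated node. Observability is an open condition. It therefore suffices to choose the $(x_i(0),\theta_i)$ so that \eqref{eq:ltv} is observable.

Since $P=1$ is not blind and $b\not\equiv0$, there is a least $r\ge1$ with $\beta=L_bL_f^{r-1}h\not\equiv0$. We will choose all $(x_i(0),\theta_i)$ with $\beta\ne0$. If node $i$ in \eqref{eq:ltv} receives the total signal $w$, then
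$$w_i^{(r)}=\langle\ud L_f^rh,\xi_i\rangle+\beta w .$$
Suppose that $\xi_i(0)=0$ and that $w$ vanishes to order exactly $k$ at $t=0$. Then $\xi_i=O(t^{k+1})$, so $w_i^{(r)}$ also vanishes to order exactly $k$. Thus a node starting at $\xi_i=0$ maps nonzero analytic signals to nonzero signals.

Now add the nodes one at a time, each after the node to which it points. Suppose that the part already built is observable and has $n$ states. Let $Z$ be the space of analytic germs $w$ which, when injected at the attachment point of the new node, give zero outputs for some initial variation of the built part.

If that initial variation is zero, then $w=0$, because a nonzero $w$ would propagate along the unique path to the output. Hence $\dim Z\le n$. Choose the state and parameter of the new node as in Lemma~\ref{lem:avoid}, with $\beta\ne0$. If the enlarged system has zero outputs, the signal of the new node lies in $Z$, so its initial variation is zero. The other initial variations then vanish by induction.
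\end{proof}

\section{Discussion and Concluding Remarks}

For pairwise models, the choice between counting unmatched nodes and counting strongly connected components is settled by a motif with three nodes. The answer does not depend on how strong the nonlinearity is. It depends on whether a linear equation with a fixed pole survives inside each node.

This qualifies the prediction in \cite{aam} that a dilation created by ablating a neuron, as in \cite{yan}, should not affect accessibility. Provided that the inputs still reach every neuron, the prediction holds for Hodgkin--Huxley neurons with gap junctions and for the firing-rate model of Example~\ref{ex:obs}. It is false for the additive model in that example, whose neurons share one time constant.

Several limitations remain. Our results concern generic parameters and generic states, and accessibility does not imply controllability. The signals are scalar, and we have not treated general vector-valued coupling. We determine exactly when connectivity is the criterion and, for pairwise models with independent weights, exactly when Lin's condition is. We do not classify the stronger conditions that arise when a fixed mode coexists with an inaccessible path, as in the SIR model. Nor do we prove that Lin's condition suffices under symmetric weights. Finally, the graph conditions for observability in the presence of a blind filter remain open, and Example~\ref{ex:obs} shows that there are infinitely many of them.

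\end{document}
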